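# On the number of disjuncts needed for Quantified Integer Programming to capture Presburger Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the complexity of Quantified Integer Programming (QIP) over a union of $k$ polyhedra, for every fixed $k$ and with no limit on quantifier alternation. If the universal variables range over $\mathbb Z$, the problem is **PSPACE-complete** for $k\le 2$ and as hard as full Presburger Arithmetic for $k\ge 3$. If they range over finite intervals, the threshold is the same, but the jump is to **NEXP**. If they range over $\mathbb N$, two polyhedra already capture Presburger Arithmetic. We then show that Quantified Integer Implication is **PSPACE-complete** when either side has at most two inequalities. It captures Presburger Arithmetic when either side is limited to three and the other is unrestricted. Finally, for universal variables over $\mathbb N$, we prove a dichotomy for the extension of QIP by any fixed Presburger-definable relation.

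## 1 Introduction

This paper locates the boundary between polynomial space and Presburger Arithmetic (**PA**) among quantified systems of integer inequalities. Wojciechowski et al. (2016) showed that Quantified Integer Programming (QIP) over a single polytope is **PSPACE-complete**. They also stated that Quantified Integer Implication (QII) is **PA-complete**. We extend the first result and sharpen the second until the two meet.

We consider sentences

$$Q_1x_1\ \dots\ Q_nx_n\ \ [\,A_1x\le b_1\ \vee\ \dots\ \vee\ A_kx\le b_k\,], \tag{1}$$

with integer data written in binary. The polyhedra need not be bounded. Sentence (1) describes a game in which an existential and a universal player assign the variables in turn. The existential player wins if the resulting point lies in one of the $k$ polyhedra.

Existential variables always range over $\mathbb Z$. The problem of deciding (1) is called

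- $\mathrm{QIP}_k$ if each universal variable ranges over a given nonempty finite interval;
- $\mathrm{UQIP}_k$ (unbounded) if the universal variables range over $\mathbb Z$;
- $\mathrm{PQIP}_k$ (partially bounded) if they range over $\mathbb N=\{0,1,\dots\}$.

A problem is **PA-complete** if it is polynomial-time many-one equivalent to deciding **PA** (see Appendix A). Such a problem lies outside **NEXP**, and hence outside **PSPACE**.

**Theorem 1.1** *For fixed $k$ and unrestricted quantifier alternation, these problems are complete for the following classes.*

| | $\mathrm{QIP}_k$ | $\mathrm{UQIP}_k$ | $\mathrm{PQIP}_k$ |
|---|---|---|---|
| $k=1$ | **PSPACE** | **PSPACE** | **PSPACE** |
| $k=2$ | **PSPACE** | **PSPACE** | **PA** |
| $k\ge3$ | **NEXP** | **PA** | **PA** |

Our contributions are the following.

1. A polynomial-space bound for two arbitrary polyhedra, when the universal variables range over finite intervals or $\mathbb Z$. The same proof covers the row $k=1$.
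2. A polynomial-time normal form for **PA** with three polyhedra, and one with two polyhedra and universal variables over $\mathbb N$.
3. The exact threshold for QII. Two inequalities on either side give **PSPACE**. Three give **PA**, when the other side is unrestricted.
4. A dichotomy. With any fixed Presburger-definable relation added, $\mathrm{PQIP}_1$ is either **PSPACE-complete** or **PA-complete**.

Section 2 discusses earlier work. Section 3 proves the polynomial-space bound. Sections 4 and 5 prove the remaining entries of the table, and Section 5 also contains the dichotomy. Section 6 treats QII, and Section 7 treats the polynomial hierarchy (**PH**). Section 8 lists open questions.

## 2 Motivation and Related Work

Quantified linear constraints model scheduling with uncertain execution times (Gerber et al., 1995). A choice between two operating modes adds a disjunction to such a model, and an assumption about the environment adds an implication. Over bounded variables, both can be removed by using 0/1 variables with large coefficients. Over unbounded variables this is no longer possible, so it matters how many disjuncts are allowed.

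Wojciechowski et al. (2016, Theorem 3.1) proved **PSPACE**-completeness of $\mathrm{QIP}_1$ when the system defines a polytope. Their Theorem 4.1 asserts that $\mathrm{UQIP}_1$ is **PA-complete**, but its proof uses large coefficients on unbounded variables. That translation turns the true sentence $\forall y\,(y\le0\vee -y\le0)$ into

$$\forall y\,\exists w\,[\,0\le w\le1,\ \ y\le Mw,\ \ -y\le M(1-w)\,],$$

which is false for every constant $M$. Our Theorem 3.1 and Corollary 6.1 show that their Theorems 4.1, 4.2, 5.1 and 5.2 do not hold. Their Corollary 4.1, on general QII, was derived from the first two of these. It is nevertheless true, and Theorem 6.1 below proves a sharp form of it.

The closest later work is that of Chistikov and Haase (2017). They showed that for one system over $\mathbb N$ or $\mathbb Z$, each fixed alternation depth is complete for the corresponding level of the **PH**. Their proof shows that the definable sets are *hybrid linear*, that is, finite unions of translates of one finitely generated monoid. This already implies that one system cannot express all of **PA**. We take from them the use of hybrid linear sets, and the idea of treating a universal quantifier as a large intersection. Lemma 3.2 is a form of their intersection bounds. With two polyhedra the definable sets are no longer hybrid linear. The main new ingredients of our upper bound, Lemmas 3.4 and 3.5, deal with this.

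Full **PA** was classified by Berman (1980), and its fixed-alternation fragments by Haase (2014). Nguyen and Pak (2017) proved hardness results in fixed dimension, including **NP**-completeness of $\exists\forall$ sentences over three polytopes. Haase et al. (2023) studied fragments of first-order theories with a fixed number of negations, a restriction that also fixes the number of alternations. Jonsson and Thapper (2015) classified existential problems for semilinear expansions of addition over the rationals.

Our lower bounds use a universal quantifier to reuse one subformula, a device found in Stockmeyer and Meyer (1973) and Fischer and Rabin (1974). Here the subformula being reused is the disjunction itself.

## 3 QIP Over a Union of Two Polyhedra

All vectors and intervals are integral. We write $\|\cdot\|$ for the maximum norm and $\|\cdot\|_1$ for the sum norm.

A formula is *conjunctive* if it is a system of inequalities preceded by quantifiers. Its universal quantifiers may range over nonempty finite intervals, $\mathbb N$ or $\mathbb Z$. A formula is *admissible* if it is conjunctive or has the form

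$$Q_1x_1\dots Q_mx_m\ (\psi_1\vee\psi_2),$$

where $\psi_1,\psi_2$ are conjunctive and none of $Q_1,\dots,Q_m$ ranges over $\mathbb N$. Instances of $\mathrm{QIP}_2$, $\mathrm{UQIP}_2$ and $\mathrm{PQIP}_1$ are admissible.

Since ranges are nonempty, we can move conjuncts inside quantifiers after renaming variables, and then distribute them over a disjunction. We do so without comment. We also use the conversions

$$\forall y\in[l,u]\ \varphi\iff\forall y'\in I\ \exists q\,\exists y\ [\,y'=(u-l+1)q+y\ \wedge\ l\le y\le u\ \wedge\ \varphi\,], \tag{2}$$

$$\forall y\in\mathbb Z\ \varphi(y)\iff\forall y'\in\mathbb N\ \forall y''\in\mathbb N\ \varphi(y'-y''), \tag{3}$$

where $I$ is either $\mathbb N$ or $\mathbb Z$.

Fix an admissible formula of length $L$. It has at most $L$ variables and $L$ inequalities, and its numbers have absolute value at most $2^L$. Put

$$G=(2L\,2^L+1)^L,\qquad H=L(2LG+1)^L,\qquad K=H^{4(L+3)},\qquad \beta^*=K^{3L+1}.$$

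These numbers have $O(L^5)$ bits. Below, $\beta$ always denotes a positive integer.

### 3.1 Small monoids

A sum of vectors is *conformal* if, in each coordinate, the summands are all nonnegative or all nonpositive. We use the following bound on Graver bases.

**Fact** (Eisenbrand et al., 2018). *Let $E$ be an integer matrix with at most $L$ rows and entries of absolute value at most $\Delta$. Every integer vector in $\ker E$ is a conformal sum of integer vectors $g\in\ker E$ with $\|g\|_1\le(2L\Delta+1)^L$.*

The number of columns plays no role in this bound.

**Lemma 3.1** *Let $E$ have at most $L$ rows and entries of absolute value at most $G$. Every vector $w$ is a conformal sum $w_0+\sum_jg_j$ with $Eg_j=0$, $\|g_j\|_1\le H$ and $\|w_0\|_1\le H\|Ew\|$.*

**Proof:** Apply the Fact to the kernel vector $(w,Ew)$ of $(E\mid -I)$. At most $\|Ew\|_1\le L\|Ew\|$ summands have a nonzero second part. Let $w_0$ be the sum of their first parts. □

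Apply the lemma to $w=\lambda'-\lambda$, where $\lambda,\lambda'\ge0$. The vector $\mu=\lambda+w_0$ lies coordinatewise between $\lambda$ and $\lambda'$. This gives a sensitivity estimate in the style of Cook et al. (1986):

$$\mu\ge0,\qquad E\mu=E\lambda',\qquad\|\mu-\lambda\|_1\le H\|E(\lambda'-\lambda)\|. \tag{4}$$

An additive monoid $M\subseteq\mathbb Z^d$, with $d\le L$, is *small* if it is generated by vectors of norm at most $G$. We then write $M=\{P\lambda:\lambda\ge0\}$, where the matrix $P$ of generators has at most $(2G+1)^L\le H$ columns. An *$(M,\beta)$-set* is a set $B+M$, where $B$ is a possibly empty set of vectors of norm at most $\beta$. A union of $(M,\beta)$-sets is again one.

**Lemma 3.2** *Let $M$ and $M'$ be small.*

*(a) The intersection of any positive finite number of $(M,\beta)$-sets is an $(M,H^4\beta)$-set.*

*(b) The intersection of an $(M,\beta)$-set and an $(M',\beta)$-set is an $(M\cap M',H^4\beta)$-set.*

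**Proof:** Each intersection is closed under adding the stated monoid. It suffices to write each of its points $x$ as a short point of the intersection plus an element of that monoid.

(a) Write $x=b_i+P\lambda_i$ in the $i$th set. By (4), we may assume $\|\lambda_i-\lambda_1\|_1\le2H\beta$ for every $i$. Let $\nu=\max(\lambda_1-2H\beta,0)$, taken coordinatewise. Then $\nu\le\lambda_i$ for every $i$, so $x-P\nu$ lies in all the sets. Its norm is at most $\beta+HG\cdot2H\beta\le H^4\beta$.

(b) Write $x=b+P\lambda=b'+P'\lambda'$. Apply Lemma 3.1 to $E=(P\mid-P')$ and $w=(\lambda,\lambda')$, and let $w_0=(\lambda_0,\lambda_0')$. The point $x_0=b+P\lambda_0=b'+P'\lambda'_0$ lies in both sets and has norm at most $\beta+2GH\beta$. Moreover $x-x_0=P(\lambda-\lambda_0)=P'(\lambda'-\lambda_0')\in M\cap M'$. □

We write points as $(z,y)$, with $y$ the last coordinate. The *fibre* of $S$ over $z$ is $S_z=\{y:(z,y)\in S\}$. For a monoid $M$, put $M^0=\{t:(0,t)\in M\}$. In the next two proofs, $E$ is $P$ with its last row removed.

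**Lemma 3.3** *Let $M$ be small and let $S$ be an $(M,\beta)$-set. Then $M^0$ is generated by integers of absolute value at most $H^2$. Also $S_z=F+M^0$ for some $F\subseteq[-T,T]$, where $T=2H^2(\beta+\|z\|)$.*

**Proof:** Let $(z,y)=b+P\lambda$, so that $\|E\lambda\|\le\beta+\|z\|$. Decompose $\lambda=w_0+\sum g_j$ by Lemma 3.1. All summands are nonnegative. We have $Pg_j=(0,t_j)$ with $|t_j|\le H^2$, and $b+Pw_0=(z,y_0)\in S$ with $|y_0|\le T$. This proves the second claim. For the first, take $b=0$ and $z=0$, which forces $w_0=0$. □

The next lemma says that a long run of consecutive points in a fibre continues almost as far as any set with the same monoid reaches. Its bound does not depend on $z$.

**Lemma 3.4** *Let $M$ be small, let $S,S'$ be $(M,\beta)$-sets, and put $D=H^8\beta$. If $[y-H^2,y-1]\subseteq S_z$ and $S'_z$ contains some $c\ge y+D$, then $y\in S_z$.*

**Proof:** Write $(z,y-1)=b+P\lambda$ and $(z,c)=b'+P\lambda'$. Then $\|E(\lambda'-\lambda)\|\le2\beta$. Decompose $\lambda'-\lambda=w_0+\sum g_j$ by Lemma 3.1. We have $Pg_j=(0,t_j)$ with $|t_j|\le H^2$, and

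$$\sum_jt_j\ \ge\ D-2\beta-2H^2\beta\ >\ 2H^7\beta.$$

Hence some $t\in[1,H^2]$ occurs among the $t_j$ more than $\rho=2H^3\beta$ times.

By hypothesis, $(z,y-t)=b''+P\lambda''$ for a base point $b''$ of $S$. Since $\|P(\lambda''-\lambda)\|\le2\beta+H^2\le 2H^2\beta$, estimate (4) for $P$ gives $\mu\ge0$ with

$$(z,y-t)=b''+P\mu,\qquad\|\mu-\lambda\|_1\le\rho.$$

Let $g_j^-=\max(-g_j,0)$. Conformality and $\lambda'\ge0$ give $\sum_jg_j^-\le\lambda$. Regard $\lambda$ as a collection of tokens, with $\lambda_i$ tokens of type $i$, and choose disjoint subcollections representing the $g_j^-$. Passing from $\lambda$ to $\min(\lambda,\mu)$ deletes at most $\rho$ tokens, so it affects at most $\rho$ subcollections. Thus some $j$ with $t_j=t$ satisfies $g_j^-\le\mu$. For this $j$ we have $\mu+g_j\ge0$ and $(z,y)=b''+P(\mu+g_j)\in S$. □

### 3.2 Complexity of admissible sentences

A *fork* $\mathcal M$ is either a single monoid or a list of monoids

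$$(M_1,M_2,N_0,\dots,N_r)\qquad\text{with}\qquad M_1\cap M_2=N_0\supseteq N_1\supseteq\dots\supseteq N_r.$$

A fork is closed under intersection, and only $M_1$ and $M_2$ can be incomparable. An *$(\mathcal M,\beta)$-set* is a union of $(M,\beta)$-sets, one for each member $M$. We call these its *pieces*.

**Lemma 3.5** *Let $\varphi$ be admissible and of length at most $L$. Then $\varphi$ and each of its subformulas define $(\mathcal M,\beta^*)$-sets, for forks $\mathcal M$ of at most $L+3$ small monoids. A conjunctive formula needs only a single monoid.*

**Proof:** We work outward from the systems, treating the variable about to be quantified as the last coordinate. We first describe the forks, and then show that each quantifier multiplies $\beta$ by at most $K^3$.

*The forks.* Put $\pi S=\{z:S_z\ne\emptyset\}$ and $\sigma S=\{z:0\in S_z\}$. A system $Ax\le b$ receives the monoid $\{x:Ax\le0\}$. At the disjunction, the monoids of $\psi_1$ and $\psi_2$ are combined into $(M_1,M_2,M_1\cap M_2)$. Each quantifier applies some $f\in\{\pi,\sigma\}$. A single monoid $M$ becomes $fM$, and a longer fork becomes

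$$f\mathcal M=(fM_1,\ fM_2,\ fM_1\cap fM_2,\ fN_0,\dots,fN_r).$$

This is a fork because $f$ is monotone. Its length never exceeds $L+3$.

Say that a monoid has *degree* $m$ if it is a coordinate projection of $\{x:Ax\le0\}$, where $A$ has $m$ rows and entries of absolute value at most $2^L$. Both $\pi$ and $\sigma$ preserve degree, and intersection adds degrees. If $\psi_i$ has $m_i$ inequalities, then $M_i$ always has degree $m_i$, and each $N_j$ has degree $m_1+m_2\le L$. The Fact, applied to $(A\mid I)$ and $(x,-Ax)$, shows that a monoid of degree at most $L$ is small. Hence all our monoids are small.

*Intersections.* A finite intersection of $(\mathcal M,\beta)$-sets is an $(\mathcal M,K\beta)$-set. To see this, distribute the intersection over the pieces. In each resulting term, group the pieces by monoid and apply Lemma 3.2(a) to each group. Then apply Lemma 3.2(b) at most $L+2$ times. Every intermediate monoid belongs to $\mathcal M$.

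*Systems.* If $Ax\le b$, apply Lemma 3.1 to $E=(A\mid I)$ and $w=(x,b-Ax)$. All slack parts in the decomposition are nonnegative. So $x$ is a solution of norm at most $H2^L\le K$ plus a solution of the homogeneous system. We may therefore start with $\beta=K$. The disjunction does not increase $\beta$.

*Quantifiers.* Let $W$ be an $(\mathcal M,\beta)$-set.

1. $\exists y$. The result $\pi W$ is a $(\pi\mathcal M,\beta)$-set.

2. $\forall y\in[l,u]$, where $|l|,|u|\le K$. The result is $\sigma\bigcap_{s=l}^u(W-(0,s))$. The intersection is an $(\mathcal M,2K^2\beta)$-set. Now apply Lemma 3.2(b) to each piece and the small monoid $\mathbb Z^{d-1}\times\{0\}$. We obtain a $(\sigma\mathcal M,K^3\beta)$-set.

3. $\forall y\in\mathbb N$. By admissibility there is a single monoid $M$. If $M^0$ has no positive element, all fibres are bounded above and the result is empty. Otherwise $M^0$ meets $[1,H^2]$, so $\mathbb N\subseteq W_z$ exactly when $[0,H^2]\subseteq W_z$. Case 2 applies.

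4. $\forall y\in\mathbb Z$. Call a member $M$ *right* if $\{0\}\ne M^0\subseteq\mathbb N$, and *left* if $\{0\}\ne M^0\subseteq-\mathbb N$. Call it *two-sided* if $M^0$ contains both signs. In that event $M^0=g\mathbb Z$ with $1\le g\le H^2$.

   Suppose no member is right. Let $W^\circ$ be the union of the two-sided pieces. Its fibres have a common period $p\le H^{2(L+3)}\le K$, and the fibres of all other pieces are bounded above. So $W_z=\mathbb Z$ exactly when $[1,p]\subseteq W^\circ_z$, and Case 2 applies. The argument is symmetric if no member is left.

   Otherwise there is a left member and a right member. They are incomparable, so we may assume that $M_1$ is left and $M_2$ is right. Then $N_j^0=\{0\}$ for all $j$. Let $S_1,S_2$ be the pieces for $M_1,M_2$, and put $D=H^8\beta$. Let $V$ be the set of $(z,y)$ such that

   $$[y-H^2,y-1]\subseteq(S_1)_z,\qquad[y,y+D-1]\subseteq W_z,\qquad[y+D,y+D+H^2-1]\subseteq(S_2)_z.$$

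   We claim that $W_z=\mathbb Z$ exactly when $z\in\pi V$. If $(z,y)\in V$, then the first interval extends to $-\infty$ by adding $M_1^0$, and the third extends to $+\infty$ by adding $M_2^0$.

   Conversely, let $W_z=\mathbb Z$. Only $S_1$ can have a fibre unbounded below, so $(S_1)_z$ contains all sufficiently negative integers. It is also bounded above. Let $y$ be the least integer outside it. Every piece other than $S_2$ is contained in an $(M_1,\beta)$-set. By Lemma 3.4, none of these pieces has a point $c\ge y+D$ over $z$. All such points therefore lie in $(S_2)_z$, and $(z,y)\in V$.

   Finally, $V$ is a finite intersection of translates of $S_1$, $S_2$ and $W$ by at most $2H^8\beta$. Hence $\pi V$ is a $(\pi\mathcal M,K^2\beta)$-set.

After at most $L$ quantifiers, $\beta\le K^{3L+1}=\beta^*$. □

**Theorem 3.1** *Deciding admissible sentences is* **PSPACE-complete**. *So are $\mathrm{QIP}_k$ and $\mathrm{UQIP}_k$ for $k\le2$, and $\mathrm{PQIP}_1$.*

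**Proof:** Consider a quantifier on $y$ whose scope defines $W$, and fix values $z$ of the outer variables. By Lemmas 3.3 and 3.5, $W_z$ is a union of at most $L+3$ sets $F+M^0$ with $F\subseteq[-T,T]$, where $T=2H^2(\beta^*+\|z\|)$.

Suppose $M^0$ has only positive generators, with greatest common divisor $g$. Then it contains every multiple of $g$ from $H^4$ on. Indeed, modulo one generator, each attainable residue is a sum of fewer than $H^2$ generators. The negative case is symmetric, and in the remaining cases $M^0$ is $\{0\}$ or $g\mathbb Z$.

Consequently, membership in $W_z$ is periodic, with period at most $K$, on each of the half-lines $y\ge T+H^4$ and $y\le-T-H^4$. If the quantifier has a witness or a counterexample in its range, it therefore has one with

$$|y|\le T+H^4+K\le C\max(1,\|z\|),\qquad\text{where }C=8K\beta^*.$$

By induction from the innermost quantifier, truth is unchanged when each variable at depth $i$ is restricted to $[-C^i,C^i]$. These values have $O(L^6)$ bits, so depth-first evaluation takes polynomial space.

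Hardness of $\mathrm{QIP}_1$ follows from the usual 0/1 encoding of quantified Boolean formulas (Wojciechowski et al., 2016). Conversion (2) transfers it to the other variants. □

## 4 QIP Over a Union of Three Polyhedra

We now show that one three-way disjunction can simulate any number of disjunctions.

### 4.1 Selectors

A *finite condition* is a Boolean formula with atoms "variable = constant", whose variables are confined to explicitly listed finite sets. It is equivalent to an existentially quantified system of polynomial size: use a 0/1 indicator for each value of each variable, and one for each gate. We therefore use finite conditions freely as conjuncts.

Let $\mathcal P$ be a finite poset, with its elements numbered consecutively. Its *selector* is the following relation on $t$ and $u=(u_p)_{p\in\mathcal P}$:

$$\mathrm{Sel}_{\mathcal P}(t,u):\qquad t\in\mathcal P,\qquad u\ge0,\qquad u_p=0\ \text{ for all }p\preceq t.$$

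A *definition of $\mathrm{Sel}_{\mathcal Q}$ from $\mathrm{Sel}_{\mathcal P}$* is an equivalent formula built from linear constraints, conjunctions, quantifiers and exactly one occurrence of $\mathrm{Sel}_{\mathcal P}$. When definitions are composed, their numbers of variables and constraints add.

**Lemma 4.1** *Let $\mathcal Q=\{I_1,\dots,I_q\}$ be a family of distinct nonempty down-sets of $\mathcal P$, ordered by inclusion. A definition of $\mathrm{Sel}_{\mathcal Q}$ from $\mathrm{Sel}_{\mathcal P}$, with all universal quantifiers bounded, can be constructed in polynomial time.*

**Proof:** We claim that $\mathrm{Sel}_{\mathcal Q}(t,u)$ is equivalent to

$$\exists v\ \forall c\in\mathcal P\ \exists s\ \Big[\,t\in[1,q]\ \wedge\ s\in I_t\ \wedge\ (c\in I_t\to s=c)\ \wedge\ \bigwedge_{j=1}^q0\le u_j\le\sum_{p\in I_j}v_p\ \wedge\ \mathrm{Sel}_{\mathcal P}(s,v)\Big].$$

The first three conjuncts form a finite condition. If the formula holds, then the choices $c\in I_t$ force $v$ to vanish on $I_t$. Hence $u_j=0$ whenever $I_j\subseteq I_t$.

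Conversely, assume $\mathrm{Sel}_{\mathcal Q}(t,u)$. Set $v_p=0$ on $I_t$ and $v_p=\|u\|$ elsewhere. The inequalities then hold. Take $s=c$ if $c\in I_t$, and any $s\in I_t$ otherwise. Since $I_t$ is a down-set, $\mathrm{Sel}_{\mathcal P}(s,v)$ holds. □

Write $\mathrm{Sel}_k$ for the selector of a $k$-element antichain.

**Lemma 4.2** *For $k\ge3$, two applications of Lemma 4.1, to posets of size at most $2k$, define $\mathrm{Sel}_{k+1}$ from $\mathrm{Sel}_k$.*

**Proof:** First take the family of the $k$ singletons of $[1,k]$ and their $k$ complements. These sets are distinct because $k\ge3$. In this poset, let $J_0$ consist of all the singletons. For $i\in[1,k]$, let $J_i$ consist of $[1,k]\setminus\{i\}$ and the singletons below it.

These are down-sets. Each $J_i$ with $i\ge1$ contains a complement that none of the others contains, and $\{i\}\in J_0\setminus J_i$. So they form an antichain of size $k+1$. □

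**Theorem 4.1** *Every quantifier-free Presburger formula $\theta(x)$ can be converted in polynomial time into an equivalent formula*

$$\mathbf Q\,v\ \ [\,A(x,v)\le b\ \wedge\ (w_1\le0\vee w_2\le0\vee w_3\le0)\,], \tag{5}$$

*where $w_1,w_2,w_3$ are among the variables $v$, and all universal quantifiers in the string $\mathbf Q$ are bounded.*

**Proof:** Write $\theta$ as a positive Boolean combination $\hat\theta$ of inequalities $\ell_1\le0,\dots,\ell_m\le0$, with $m\ge2$. Then $\theta$ is equivalent to

$$\exists e\in\{0,1\}^m\ \exists u\ \forall c\in[1,m]\ \exists s\ \Big[\hat\theta(e)\ \wedge\ (e_c=1\to s=c)\ \wedge\ \bigwedge_{j=1}^m\ell_j\le u_j\ \wedge\ \mathrm{Sel}_{m+1}(s,u)\Big].$$

If this formula holds, then $e_j=1$ forces $\ell_j\le u_j=0$, and $\theta$ follows by monotonicity. If $\theta$ holds, let $e$ record which inequalities are true, and set $u_j=\max(\ell_j,0)$ and $u_{m+1}=0$. Answer $s=c$ when $e_c=1$, and $s=m+1$ otherwise.

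Apply Lemma 4.2 a total of $m-2$ times. This leaves one occurrence of $\mathrm{Sel}_3$ in a formula of polynomial size. Finally, $\mathrm{Sel}_3(s,u)$ is equivalent to

$$\exists w\ \Big[\,u\ge0\ \wedge\ \bigwedge_{i=1}^3(w_i\ge u_i\wedge w_i\ge s-i\wedge w_i\ge i-s)\ \wedge\ \bigvee_{i=1}^3w_i\le0\Big].\qquad\square$$

### 4.2 Complexity of UQIP$_3$ and QIP$_3$

**Theorem 4.2** *For $k\ge3$, $\mathrm{UQIP}_k$ is* **PA-complete** *and $\mathrm{QIP}_k$ is* **NEXP-complete**.

**Proof:** Put a Presburger sentence in prenex form, apply Theorem 4.1 to its matrix, and use (2). This yields an equivalent instance of $\mathrm{UQIP}_3$. Conversely, every instance of (1) is a Presburger sentence.

For $\mathrm{QIP}_k$, expand each universal quantifier into a conjunction. The result is an existential Presburger sentence of exponential size, so the problem is in **NEXP**.

For hardness we use a standard encoding; compare Rümmer et al. (2013). Fix a nondeterministic one-tape machine that runs for at most $2^n$ steps, with $n$ polynomial in the input length. Represent a configuration by its state and two natural numbers, whose digits are the two halves of the tape read outward from the head. One step involves only multiplication and division with remainder by a constant. Hence "$c'$ equals $c$ or is a successor of $c$" is an existential formula $R_0(c,c')$. Define $R_{i+1}(c,c')$ as

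$$\exists m\ \forall e\in[0,1]\ \exists d,d'\ \Big[\big((e=0\wedge d=c\wedge d'=m)\vee(e=1\wedge d=m\wedge d'=c')\big)\wedge R_i(d,d')\Big].$$

Then $R_n$ has polynomial size and expresses reachability within $2^n$ steps. Acceptance is thus expressed by a prenex sentence with bounded universal quantifiers. Theorem 4.1 converts it into an instance of $\mathrm{QIP}_3$. □

## 5 Partially bounded variants

### 5.1 Complexity of PQIP$_2$

Theorem 3.1 excludes quantifiers over $\mathbb N$ that have the disjunction in their scope. One such quantifier already changes the complexity.

**Lemma 5.1** *$\mathrm{Sel}_3$ has a definition from $\mathrm{Sel}_2$ in which one universal quantifier ranges over $\mathbb N$ and the others are bounded.*

**Proof:** Start with a two-element antichain, and pass twice to the poset of all nonempty down-sets. This gives the poset $\mathcal F$ on $\{a,b,c,d\}$ with $a\prec c$, $b\prec c$ and $c\prec d$. So Lemma 4.1 defines $\mathrm{Sel}_{\mathcal F}$ from $\mathrm{Sel}_2$.

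Let $\mathcal F'$ consist of the chain $a\prec c\prec d$ and the isolated element $b$. We claim that $\mathrm{Sel}_{\mathcal F'}(t,u)$ holds exactly when $t\in\mathcal F'$, $u\ge0$, and for every $y\in\mathbb N$ there are $s,\delta,v$ such that:

1. $\mathrm{Sel}_{\mathcal F}(s,v)$ holds.
2. $\delta=0$ if $s=t$, and $\delta=1$ otherwise. Moreover, $s=b$ if $t=b$.
3. $v_p\ge u_p$ for $p\in\{a,c,d\}$.
4. $v_a\ge y-u_b+\delta$ and $v_b\ge u_b-y+\delta$.

Item 2 is a finite condition, so this is a definition of the required kind.

Suppose the conditions hold. If $t=b$, take $y=0$. Then $v_b=0$, so $u_b=0$. If $t\ne b$, take $y=u_b$. Item 1 forces $v_a=0$ or $v_b=0$, so item 4 gives $\delta=0$. Thus $s=t$, and item 3 gives $u_p=0$ for every $p\preceq t$ in $\mathcal F'$.

Conversely, suppose $\mathrm{Sel}_{\mathcal F'}(t,u)$. If $t=b$, then $u_b=0$, and we take $s=b$. Otherwise $u_a=0$, and we take $s=a$, $s=t$ or $s=b$ according as $y<u_b$, $y=u_b$ or $y>u_b$. Set $v_p=0$ for $p\preceq s$ in $\mathcal F$, and make the other entries large. In each case, every lower bound that items 3 and 4 place on a zero entry is nonpositive. This proves the claim.

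Now take the down-sets $I_1=\{b\}$, $I_2=\{a,b\}$, $I_3=\{a,c\}$ and $I_4=\{a,c,d\}$ of $\mathcal F'$. Their only strict inclusions are $I_1\subset I_2$ and $I_3\subset I_4$. In this poset, the down-sets $\{I_1,I_2\}$, $\{I_1,I_3\}$ and $\{I_3,I_4\}$ form an antichain. Two more applications of Lemma 4.1 therefore give $\mathrm{Sel}_3$. □

**Theorem 5.1** *For $k\ge2$, $\mathrm{PQIP}_k$ is* **PA-complete**.

**Proof:** Given a prenex Presburger sentence, follow the proof of Theorem 4.1 until one occurrence of $\mathrm{Sel}_3$ remains. Replace it using Lemma 5.1. The relation $\mathrm{Sel}_2$ is a disjunction of two systems. Conversions (2) and (3) make all universal quantifiers range over $\mathbb N$. □

Theorems 3.1, 4.2 and 5.1 together prove Theorem 1.1.

### 5.2 Complexity of PQIP with an additional relation

For a fixed $R\subseteq\mathbb Z^d$, let $\mathrm{PQIP}(R)$ be $\mathrm{PQIP}_1$ with additional conjuncts $R(x_{i_1},\dots,x_{i_d})$ allowed. Recall that $R$ is hybrid linear if $R=B+M$, with $B$ finite and $M$ a finitely generated monoid.

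**Theorem 5.2** *Let $R$ be Presburger-definable. If $R$ is hybrid linear, then $\mathrm{PQIP}(R)$ is* **PSPACE-complete**. *Otherwise it is* **PA-complete**, *even with only three occurrences of $R$.*

**Proof:** A hybrid linear set is defined by the existentially quantified system $x=\sum_{b\in B}e_bb+P\lambda$, $\sum_be_b=1$, $e,\lambda\ge0$. So Theorem 3.1 gives the first claim.

Suppose $R$ is not hybrid linear. We first show that one occurrence of $R$, together with linear constraints and existential quantifiers, defines either $x\ne0$ or the *switch*

$$\mathrm{Sw}(e,u):\qquad e\in\{0,1\},\qquad u\ge0,\qquad e=1\to u=0.$$

We use the following observation. If a set $X$ satisfies $b+\mathbb Np\subseteq X$ and $(a+\mathbb Np)\cap X=\{a\}$ for some $p\ne0$, then

$$\mathrm{Sw}(e,u)\iff0\le e\le1\ \wedge\ u\ge0\ \wedge\ b+e(a-b)+up\in X. \tag{6}$$

Write $R=\bigcup_i(b_i+M_i)$ as in Appendix A. Suppose each generator $p$ of each $M_i$ had a positive multiple $n_pp$ with $R+n_pp\subseteq R$. Then $R$ would be hybrid linear, with the monoid generated by these multiples. Hence there are $b$ and $p$ with

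$$b+\mathbb Np\subseteq R,\qquad R+tp\not\subseteq R\ \text{ for all }t\ge1.$$

Multiply $p$ by a common modulus of a quantifier-free definition of $R$. Both properties persist. In addition, for each $a$, membership of $a+tp$ in $R$ is now constant for large $t$.

If $(a+\mathbb Np)\cap R$ is finite for some $a\in R$, replace $a$ by the last point of this set and apply (6).

Otherwise, every $a\in R$ has $a+tp\in R$ for all large $t$. The definable set $\{(a,t):a\in R,\ t\ge1,\ a+tp\notin R\}$ has unbounded $t$. So it contains a progression $(a_0+jh,\ t_0+j\tau)$, $j\in\mathbb N$, with $\tau>0$. Put

$$X=\{x\in\mathbb Z:\ \exists j\ge0\ \ a_0+jh+(t_0+j\tau+x)p\in R\}.$$

This set omits $0$, contains all large integers, and contains every $-t_0-j\tau$. There are two cases.

1. The complement of $X$ is finite. Then $x\ne0$ is equivalent to $cx\in X$ for a large constant $c$.
2. The complement of $X$ is infinite. Let $m$ be an eventual period of $X$ toward $-\infty$. One residue class modulo $m$ has a whole negative tail in $X$. In another class, $X$ has a least element. Thus (6) applies with direction $-m$.

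It remains to express the disjunction in (5). With the switch, it is equivalent to

$$\exists e,u\ \Big[e_1+e_2+e_3\ge1\ \wedge\ \bigwedge_{i=1}^3\big(w_i\le u_i\wedge\mathrm{Sw}(e_i,u_i)\big)\Big].$$

With disequality, it is equivalent to

$$\forall s\in\mathbb N^3\ \exists e\in\{0,1\}^3\ \Big[e_1+e_2+e_3\le2\ \wedge\ \bigwedge_{i=1}^3w_i-1-s_i+e_i\ne0\Big].$$

To check the latter, note that if all $w_i\ge1$, then $s_i=w_i-1$ forces every $e_i=1$. If some $w_i\le0$, then $e_i=0$ works for that index, and each other disequality holds for at least one value of its bit. Theorem 4.1, with (2) and (3), completes the reduction. □

## 6 Complexity of QII

A QII is a sentence

$$Q_1x_1\dots Q_nx_n\ \ [\,Cx\le d\ \to\ Ax\le b\,]$$

with all variables ranging over $\mathbb Z$. We count an equation as two inequalities.

**Theorem 6.1** *Fix $r\ge1$. Restrict one chosen side of a QII to at most $r$ inequalities, and leave the other side unrestricted. For either choice of side, the problem is* **PSPACE-complete** *if $r\le2$ and* **PA-complete** *if $r\ge3$.*

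**Proof:** *Hardness.* By Theorem 4.1 and (2), any Presburger sentence can be converted to the form $\mathbf Qx\,[Ax\le b\wedge\bigvee_{i=1}^3w_i\le0]$ over $\mathbb Z$. This is equivalent to

$$\mathbf Qx\ \forall y\ \ [\,y\le w_1,\ y\le w_2,\ y\le w_3\ \to\ Ax\le b,\ y\le0\,].$$

Its negation is

$$\overline{\mathbf Q}x\ \ [\,Ax\le b\ \to\ w_1\ge1,\ w_2\ge1,\ w_3\ge1\,],$$

where $\overline{\mathbf Q}$ is the dual string. Since Presburger sentences are closed under negation, this settles $r\ge3$. For **PSPACE**-hardness, write an instance of $\mathrm{UQIP}_1$ with antecedent $0\le1$, or write its negation with consequent $1\le0$.

*At most two inequalities in the consequent.* The negated sentence is an instance of $\mathrm{UQIP}_2$, so Theorem 3.1 applies.

*At most two inequalities in the antecedent.* We may assume there are exactly two. If they contain no variable, the sentence is true or is an instance of $\mathrm{UQIP}_1$. Otherwise let $y$ be the last quantified variable with a nonzero coefficient in the antecedent. If $y$ is existential, it can be chosen to falsify the antecedent, and the sentence is true.

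Suppose $y$ is universal. Let $z$ be the earlier variables, and let $\psi(z,y)$ be the consequent preceded by the later quantifiers. This formula is conjunctive.

An antecedent inequality that contains $y$ is equivalent to $y\ge a$ or $y\le a$, for an integer $a$ determined by $z$. For example, $\alpha y\ge\ell(z)$ with $\alpha>0$ means $y\ge a$, where $\ell(z)\le\alpha a\le\ell(z)+\alpha-1$. Introduce these endpoints as existential variables after $z$, together with their defining constraints.

After possibly replacing $y$ by $-y$, one inequality reads $y\ge a$. Put $\psi^+(z,a)=\forall s\in\mathbb N\ \psi(z,a+s)$, which is conjunctive. We rewrite the subformula beginning with $\forall y$ according to the form of the other inequality.

1. It is $\ell(z)\le0$. The subformula is $\ell(z)\ge1\ \vee\ \psi^+(z,a)$.
2. It is $y\ge c$. The subformula is $\psi^+(z,a)\vee\psi^+(z,c)$.
3. It is $y\le c$. By Lemma 3.5, $\psi$ defines an $(M,\beta^*)$-set $S$ with $M$ small. Compute $D=H^8\beta^*$. We claim that the subformula is equivalent to
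$$\forall s\in[0,D]\ \ \big[\,a+s\ge c+1\ \vee\ \big(\psi(z,a+s)\wedge\psi(z,c-s)\big)\big].$$
This says that $S_z$ contains all points of $[a,c]$ within distance $D$ of an endpoint, which is clearly necessary. Suppose it holds, and let $y$ be the least point of $[a,c]$ outside $S_z$. Then $[y-H^2,y-1]\subseteq S_z$, $c\in S_z$ and $c>y+D$. This contradicts Lemma 3.4.

In each case we obtain an admissible sentence in polynomial time, and Theorem 3.1 applies. □

Wojciechowski et al. (2016) also define the variants UQII and PQII. In UQII the antecedent is a system $Cx\le d$ in the existential variables only. In PQII it also requires all universal variables to be nonnegative.

**Corollary 6.1** *UQII and PQII are* **PSPACE-complete**.

**Proof:** If $C\ne0$, the existential player can falsify the antecedent, so the sentence is true. If $C=0$, the sentence is trivially true or is an instance of $\mathrm{UQIP}_1$ or $\mathrm{PQIP}_1$, respectively. Every such instance arises in this way. □

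## 7 QIP and the PH

The bounds of Section 3 also extend the classification of Chistikov and Haase (2017) over $\mathbb Z$ from one polyhedron to two.

**Theorem 7.1** *Fix $j\ge1$, and restrict $\mathrm{QIP}_2$ or $\mathrm{UQIP}_2$ to $j$ alternating quantifier blocks, the last of which is existential. The problem is $\Sigma_j^{\mathrm P}$-complete for odd $j$ and $\Pi_j^{\mathrm P}$-complete for even $j$.*

**Proof:** The proof of Theorem 3.1 restricts the variables to polynomially many bits without changing the order of the quantifiers. This gives membership.

For bounded universal variables, hardness follows from the 0/1 encoding of quantified 3CNF formulas (Wojciechowski et al., 2016, Theorems 6.1 and 6.2). For $\mathrm{UQIP}_2$, apply (2) to a whole universal block at once. The new existential variables join the next block, so no alternation is added. □

## 8 Conclusion

We have classified QIP over a union of $k$ polyhedra for every fixed $k$ and for each of the three kinds of universal range. We have also found the exact number of inequalities, on either side, at which QII leaves **PSPACE**. In admissible formulas, intersections produce only a chain of new monoids, and polynomially many bits suffice for every move. A third polyhedron, or one quantifier over $\mathbb N$ outside the disjunction, produces antichains of every size and with them all of **PA**.

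Two questions are not settled here. Our normal forms add a number of alternations that grows with the formula, so they do not classify $\mathrm{UQIP}_3$ or $\mathrm{PQIP}_2$ at fixed alternation depth. Also, Theorem 6.1 does not classify QII when both sides are limited to a fixed number $r\ge3$ of inequalities.

## A Presburger Arithmetic

We take **PA** to be the first-order theory of $(\mathbb Z,0,1,+,\le)$, with connectives $\wedge,\vee,\neg$ and coefficients written in binary. It is polynomial-time equivalent to the usual version over $\mathbb N$. We use the following standard results.

(i) Deciding **PA** requires doubly exponential nondeterministic time (Fischer and Rabin, 1974).

(ii) Existential Presburger sentences can be decided in **NP** (Borosh and Treybig, 1976).

(iii) Every formula is equivalent to a Boolean combination of linear inequalities and congruences (Presburger, 1929).

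(iv) The definable sets are the finite unions of sets $b+M$, where $M$ is a finitely generated monoid (Ginsburg and Spanier, 1966). The version over $\mathbb Z$ follows by splitting into orthants.
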